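# The Price of Gradient Adjustment in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can cycle in games, and a common repair is to adjust the gradient using the game's Hessian $H=S+A$. In Hamiltonian games, where the symmetric component $S$ vanishes, symplectic gradient adjustment (SGA) shrinks the gradient at worst-case rate $T^{-1/2}$. We show that this rate does not survive an arbitrarily small positive definite $S$, and we compute what replaces it. The loss affects every adjustment that is polynomial in $H$ and $H^\top$. It also affects every smooth, homogeneous, coordinate-free adjustment satisfying the first three desiderata that motivated SGA. For both families we find exact exponents as $S\to0$. For SGA with weight $\lambda<4/\kappa$, on games with $0\preceq S\preceq\kappa I$ and $\|A\|\le B$, we prove the rate $T^{-\gamma}$ with
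$$\gamma=\frac{1-\lambda\kappa/4}{1+\sqrt{1+\lambda^2B^2}}.$$
This exponent is exact on an open set of parameters, and within a factor of three elsewhere. For $\lambda>4/\kappa$, SGA can have attracting cycles.

## 1. Introduction

When several players descend their own losses at once, the resulting vector field $\xi$ need not be a gradient. Balduzzi et al. (2018) split its derivative $H$ into a symmetric component $S$ and an antisymmetric component $A$. They proposed descending $\xi+\lambda A^\top\xi$, and justified this choice with a list of desiderata. Their Theorem 5 shows that $\|\xi\|$ cannot increase where $S\succeq0$, provided $\lambda<4/\kappa$ with $\kappa$ the spread of the eigenvalues of $S$. They expected better algorithms to exist, and singled out first-order methods as a target.

This paper determines how fast their algorithm converges, how much faster another adjustment could be, and whether the constant $4$ can be raised.

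**Background and problem description.** We study the most favorable case, in which $S\succeq0$ everywhere. The question is how small $\|\xi\|$ must become by time $T$, uniformly in the dimension. The benchmark is $T^{-1/2}$. It is the rate of SGA on Hamiltonian games, and of the extragradient method on all monotone Lipschitz games.

A positive definite $S$ adds contraction, so one might expect it only to help. But it also leaves room for the Hessian to vary. A trajectory constrains the Hessian only in the direction of motion, whereas an adjustment applies the Hessian to other directions too. We use this freedom to push the trajectory far from equilibrium while $\|\xi\|$ keeps decreasing.

**Outline and summary of main contributions.** Section 2 provides one tool for upper bounds and one for lower bounds. Section 3 assigns to an adjustment a number $s\ge1$, its *distortion*, which measures its distance from an implicit step.

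- An adjustment with distortion $s>1$ has convergence exponent at most $1/(1+s)$, however small $S$ is (theorem 3). The hard games are two-player, zero-sum and convex-concave.
- Every polynomial adjustment, of any degree, has exponent below $1/2$. The bound $1/(1+s)$ is attained as $S\to0$ (theorem 4). Extragradient therefore beats each of them by a power of $T$.
- The desiderata themselves force a loss, even if nonlinear operations and matrix inverses are allowed. Theorem 5 gives the best exponent they permit as $S\to0$, and an adjustment attaining it. When $\lambda B=1$ this exponent is $4/9$, against $\sqrt2-1$ for SGA.

Section 4 treats SGA when $S$ is not small. Theorem 6 gives the exponent in the abstract. Theorem 7 shows that $4/\kappa$ is the threshold for global convergence.

**Caveat.** The results concern infinitesimal steps and a fixed adjustment. The games behind the rate bounds depend on $T$. They are smooth, but we do not bound their dimension or the third derivatives of their losses. Outside the parameter region (5), we determine the exponent of SGA only up to a factor of three.

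**Related work.** Letcher et al. (2019) proved local convergence of SGA to stable fixed points. Gemp & Mahadevan (2018) found the same update independently. Vater et al. (2025) obtain local linear convergence, and global linear convergence for quadratic games. Consensus optimization is due to Mescheder et al. (2017). Abernethy et al. (2019) proved linear rates for it under nondegeneracy conditions. These results do not give a rate on the whole monotone class.

For extragradient, the last-iterate rate $T^{-1/2}$ and its tightness are due to Golowich et al. (2020) and Gorbunov et al. (2022). Anchoring, which remembers the starting point, achieves $T^{-1}$ (Yoon & Ryu, 2021). Chavdarova et al. (2023) argued that a first-order expansion in the step size does not capture extragradient on monotone problems. Theorem 4 is a quantitative result in the same spirit.

Our constructions borrow several ideas. Prescribing a trajectory in Hilbert space and then extending the map goes back at least to Genel & Lindenstrauss (1975). Encoding a Lipschitz map as a gradient in twice the dimension follows Azagra et al. (2021). Changing derivatives along a curve by a logarithmic cutoff is a case of Gromov's local flexibility (Bär & Hanke, 2022).

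**Notation.** A dot denotes a time derivative. Complex spaces carry the real inner product. The symbols $\lesssim$ and $\asymp$ hide constants independent of the time horizon. Longer proofs are deferred to the appendix.

## 2. The structure of adjusted dynamics

A game has smooth losses $\ell_1,\dots,\ell_n$ and simultaneous gradient $\xi=(\nabla_{w_1}\ell_1,\dots,\nabla_{w_n}\ell_n)$. Its Hessian is the Jacobian $H=S+A$ of $\xi$. A fixed point is a zero of $\xi$. Throughout, $B>0$.

**Definition 1.** The class $\mathcal G(\kappa,B)$ consists of the games, in any finite dimension, that have a fixed point and satisfy $0\preceq S\preceq\kappa I$ and $\|A\|\le B$ everywhere.

These games are monotone. In particular, $\langle\xi(w),w-w^*\rangle\ge0$ for each fixed point $w^*$.

**Definition 2.** An *adjustment* is a family of smooth maps $V(\xi,H)$, one in each dimension, defined around $\{\xi\ne0,\ S\succeq0\}$, such that:

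1. $V(a\xi,H)=aV(\xi,H)$ for $a>0$, and $V(\xi,0)=\xi$;
2. if $\iota$ is a linear isometric embedding with $\tilde H\iota=\iota H$ and $\tilde H^\top\iota=\iota H^\top$, then $V(\iota\xi,\tilde H)=\iota V(\xi,H)$.

Its dynamics are $\dot w=-V(\xi(w),H(w))$, stopped at fixed points. An adjustment is *polynomial* if $V=P(H,H^\top)\xi$ for a real polynomial $P$ in two noncommuting variables.

The second condition says that $V$ ignores the choice of orthonormal coordinates and any decoupled directions. SGA is polynomial, as is consensus optimization, $\xi+\lambda H^\top\xi$.

**Definition 3.** Let $E(T)$ be the supremum of $\min_{t\le T}\|\xi(w_t)\|$ over games in $\mathcal G(\kappa,B)$ and starting points within distance one of a fixed point. The *exponent* of $V$ is
$$\Gamma_V(\kappa,B)=\sup\{\gamma:E(T)=O(T^{-\gamma})\}.$$

Our lower bounds thus apply to the best point visited. Our upper bounds for adjustments hold at the last point.

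### 2.1. Warmup: two flows that agree on Hamiltonian games

**Example 1** (Hamiltonian games have exponent $1/2$). If $S\equiv0$, then $\partial_j\partial_k\xi_i$ is antisymmetric in $i,j$ and symmetric in $j,k$. It therefore vanishes, and $\xi=A(w-w^*)$. Under SGA,
$$\|\xi(w_T)\|=\|Ae^{-\lambda TA^\top A}(w_0-w^*)\|,$$
so $E(T)=\max_{0\le\omega\le B}\omega e^{-\lambda T\omega^2}\asymp T^{-1/2}$.

**Example 2** (extragradient keeps this rate). Let $\bar w=w-\lambda\xi(w)$ and $\dot w=-\xi(\bar w)$. This flow equals SGA on Hamiltonian games. On $\mathcal G(\kappa,B)$, monotonicity at $\bar w$ gives
$$\frac{d}{dt}\frac{\|w-w^*\|^2}2\le-\lambda\langle\xi(\bar w),\xi(w)\rangle\le-\lambda\big(1-\lambda(\kappa+B)\big)\|\xi(w)\|^2 .$$
Hence $\min_{t\le T}\|\xi\|=O(T^{-1/2})$ whenever $\lambda(\kappa+B)<1$.

The extragradient flow evaluates $\xi$ at a second point, so it is not an adjustment.

### 2.2. Trading distance for decay

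Along a trajectory, write
$$g=\|\xi\|,\qquad D=-g\dot g,\qquad u=\xi+\dot w .$$
Thus $D$ is the dissipation, and $u$ is the velocity added by the adjustment.

**Lemma 1.** *Consider a trajectory in a monotone game, with $g>0$ and $D\ge0$ on $[0,T]$. Suppose that, for constants $\tau>0$ and $\rho,C\ge0$,*
$$\|u+\tau\dot\xi\|\le2\sqrt{\rho\tau D}+CD/g. \tag{1}$$
*Then, with $R=\|w_0-w^*\|+(\tau+C)g_0$,*
$$g_T^{2+2\rho}\le\frac{2R^2g_0^{2\rho}}{\tau T}.$$

*Proof.* Put $z=w-w^*+\tau\xi$, $r=\|z\|+Cg$ and $d=-\dot g/g$. We have $\langle\xi,z\rangle\ge\tau g^2$ and $\dot z=-\xi+u+\tau\dot\xi$. So (1) gives $\dot r\le-\tau g^2/r+2g\sqrt{\rho\tau d}$. The function $F=r^2g^{2\rho}$ therefore satisfies
$$\dot F\le-2g^{2\rho}\big(\sqrt\tau\,g-\sqrt{\rho d}\,r\big)^2\le0 .$$
Since $\tau g^2\le2(\sqrt\tau g-\sqrt{\rho d}\,r)^2+2\rho dr^2$, it follows that
$$\tau\le(-\dot F+2\rho dF)\,g^{-2-2\rho}.$$
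Integrate, using that $F$ and $g$ are nonincreasing. The first term contributes at most $F_0g_T^{-2-2\rho}$. The second contributes at most $\rho/(1+\rho)$ times that amount. ∎

The implicit adjustment $V=(I+\tau H)^{-1}\xi$ gives the regularized Newton flow of Attouch & Svaiter (2011). It has $u+\tau\dot\xi=0$, so it achieves $T^{-1/2}$.

### 2.3. Building a game around a trajectory

For $\kappa>0$, put $\ell=\frac12\min(\kappa,B)$ and define the open convex set
$$\mathcal U=\{H:\ 0\prec S\prec\kappa I,\ \|A\|<B\}.$$

**Lemma 2** (realization). *Let $(w_t,\xi_t,H_t)$ be smooth on $[t_0,t_1]$, with $w_t$ an embedded curve in $\mathbb R^d\setminus\{0\}$. Suppose that:*

*(a) $H_t\in\mathcal U$ and $\dot\xi_t=H_t\dot w_t$;*

*(b) for some antisymmetric $A_0$ with $\|A_0\|\le B/2$, the map given by $N(w_t)=\xi_t-(A_0+\ell I)w_t$ and $N(0)=0$ has Lipschitz constant less than $\ell$;*

*(c) $V(\xi_t,H_t)=-\vartheta_t\dot w_t$ with $0<\vartheta_t\le2$.*

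*Then some two-player zero-sum game in $\mathcal G(\kappa,B)$, with unique fixed point $0$, has an isometric copy of the curve as a reparametrized trajectory of $V$. Moreover,*
$$E\Big(\frac{t_1-t_0}2\Big)\ge\frac{\min_t\|\xi_t\|}{\|w_{t_0}\|}.$$

The matrices $H_t$ need not be close to $A_0$. By example 1, this freedom disappears at $\kappa=0$.

## 3. General adjustments

### 3.1. Symbol and distortion

Take $H=0\oplus i\omega$ on $\mathbb R\oplus\mathbb C$, and let $e=(1,0)$. By definition 2, $V(e,H)=e$ and $V(\cdot,H)$ commutes with rotations of $\mathbb C$. Hence, for $z\in\mathbb C$,
$$V(e+z,H)=e+p(i\omega)z+O(|z|^2)$$
for a smooth complex function $p$, which we call the *symbol*. As $p(0)=1$, we can write $p=1-i\omega q$ with $q$ smooth. Note that $\operatorname{Re}(q\bar p)=\operatorname{Re}q$.

**Definition 4.** An adjustment is *dissipative* if $\operatorname{Re}q(i\omega)>0$ for $0\le\omega\le B$. Its *distortion* is then
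$$s=\min_{\tau>0}\max_{0\le\omega\le B}\frac{\tau|p|^2+|q|^2/\tau}{2\operatorname{Re}q}
=1+\min_{\tau>0}\max_{0\le\omega\le B}\frac{|q-\tau p|^2}{2\tau\operatorname{Re}q}. \tag{2}$$

So $s=1$ exactly when $p=1/(1+i\tau\omega)$ for some $\tau>0$, which is the symbol of the implicit adjustment. SGA has $q=\lambda$ and $s=\sqrt{1+\lambda^2B^2}$.

**Theorem 3.** *If $V$ is dissipative with distortion $s>1$, then for every $\kappa>0$,*
$$\Gamma_V(\kappa,B)\le\frac1{1+s}.$$

Along the trajectories in the proof, $S$ is a positive multiple of the identity. The alignment rules of Balduzzi et al. (2018) select the positive sign there, so they do not avoid the bound.

### 3.2. More Hessian-vector products

**Theorem 4.** *Every polynomial adjustment has $\Gamma_V(\kappa,B)<\frac12$ for every $\kappa>0$. If it is dissipative, then as $\kappa\downarrow0$,*
$$\frac1{1+s}-O(\sqrt\kappa)\le\Gamma_V(\kappa,B)\le\frac1{1+s}.$$

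In particular, the exponent of SGA is discontinuous at $\kappa=0$. The theorem also covers $\xi-\lambda H\xi$, the linearization of example 2. That flow is polynomially slower in the worst case than the flow it approximates.

### 3.3. The best rate the desiderata allow

We read the desiderata of Balduzzi et al. (2018) with fixed constants, as in their Proposition 4. After normalizing time, the first three are:

- *D1.* $\langle V,\xi\rangle=\|\xi\|^2$.
- *D2.* The same identity holds in potential games.
- *D3.* $\langle V,A^\top\xi\rangle=\lambda\|A\xi\|^2$ whenever $S=0$, for a constant $\lambda>0$.

**Theorem 5.** *Let $m=\lambda B$, and put*
$$Y=\begin{cases}(1-m^2)^{-1/2}&\text{if }m\le1/\sqrt2,\\ 2m&\text{otherwise.}\end{cases}$$
*Every adjustment satisfying D3 has, for every $\kappa>0$,*
$$\Gamma_V(\kappa,B)\le\frac{2Y}{(1+Y)^2}<\frac12 .$$
*Let $\tau=\lambda/\sqrt{\max(m^2,1-m^2)}$, and let $\Pi$ be the orthogonal projection onto $\xi^\perp$. The adjustment*
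$$V=\xi+\lambda A^\top\xi+\Pi(I+\tau^2A^\top A)^{-1}\xi \tag{3}$$
*satisfies D1–D3 and attains the bound up to $O(\sqrt\kappa)$.*

*Proof of the bound.* Apply D3 at $\xi=e+z$ and let $z\to0$. This gives $\operatorname{Re}q=\lambda$. For any $\tau>0$, set $y=\lambda(1+\tau^2\omega^2)/\tau$. Then
$$|q-\tau p|^2=(1+\tau^2\omega^2)\Big|q-\frac{\tau}{1+i\tau\omega}\Big|^2\ge\tau\lambda\Big(y+\frac1y-2\Big), \tag{4}$$
where we discarded the imaginary part. As $\omega$ varies, $y$ fills the interval $[y_0,\,y_0+m^2/y_0]$, where $y_0=\lambda/\tau$. Furthermore,
$$\min_{y_0>0}\ \max\{1/y_0,\ y_0+m^2/y_0\}=Y,$$
with the minimum at $y_0^2=\max(m^2,1-m^2)$. Hence $s\ge\frac12(Y+1/Y)>1$, and theorem 3 applies. The claims about (3) are proved in the appendix. ∎

For $m\ge1/\sqrt2$, the optimal exponent is $1/(1+m+\frac1{4m})$, while SGA has $1/(1+\sqrt{1+m^2})$. When rotation is strong, the desiderata leave almost no room to improve on SGA.

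## 4. Symplectic gradient adjustment

In this section $V$ is SGA with $\lambda>0$. Put
$$c=\lambda\kappa,\qquad m=\lambda B,\qquad s=\sqrt{1+m^2},\qquad a=s-1+c/2 .$$
By rescaling the losses and time, we take $\lambda=1$ in the proofs.

### 4.1. The exponent

**Theorem 6.** *Let $0<c\le4$ and $\gamma^*=(1-c/4)/(1+s)$. Then $E(T)=O(T^{-\gamma^*})$ and*
$$\gamma^*\le\Gamma_V(\kappa,B)\le3\gamma^* .$$
*Moreover, $\Gamma_V(\kappa,B)=\gamma^*$ whenever*
$$\sqrt{1+m^2}-1+c/2\le m/\sqrt2. \tag{5}$$

Condition (5) holds, for example, if $\kappa\le B$ and $\lambda B\le2/5$. It also holds if $\lambda B=1$ and $\lambda\kappa\le2-\sqrt2$. In this region, the hard trajectories move from distance one to distance $T^{1/2-\gamma^*-o(1)}$ from the unique equilibrium.

*Proof of the rate.* The case $c=4$ is trivial, so let $c<4$. We have $u=A\xi$ and $\dot w=-v$, where $v=\xi-u$. Put $y=Sv+cu/2$. Since $\langle v,Sv\rangle\ge\|Sv\|^2/c$,
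$$D=\langle\xi,Hv\rangle=\langle v,Sv\rangle+\langle u,Sv\rangle+\|u\|^2\ge\frac{\|y\|^2}c+\Big(1-\frac c4\Big)\|u\|^2 .$$
Also $su+\dot\xi=au+Au-y$, and $\|au+Au\|^2\le(a^2+m^2)\|u\|^2$. Cauchy–Schwarz gives
$$\|su+\dot\xi\|^2\le\Big(\frac{a^2+m^2}{1-c/4}+c\Big)D=\frac{2sa}{1-c/4}\,D .$$
This is (1) with $\tau=1/s$, $\rho=a/(2-c/2)$ and $C=0$. Finally, $2+2\rho=1/\gamma^*$. The upper bounds on $\Gamma_V$ are proved in the appendix. ∎

### 4.2. Beyond the threshold

At $c=4$ there is no polynomial rate. Above it, convergence can fail from an open set of starting points.

**Theorem 7.** *If $\lambda\kappa>4$, then $\mathcal G(\kappa,B)$ contains a game with two scalar players, and $S$ uniformly positive definite, on which SGA has an attracting periodic orbit.*

*Proof.* Every smooth planar field is the simultaneous gradient of two scalar players: integrate each component in its own variable. Consider $\xi=P(r)e_r+Q(r)e_\theta$ in polar coordinates. In this frame, with $\alpha=(Q'+Q/r)/2$,
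$$H=\begin{pmatrix}P'&-Q/r\\Q'&P/r\end{pmatrix},\qquad V=(P+\alpha Q,\ Q-\alpha P).$$
Choose $c'\in(4,c)$ and $0<\epsilon<m$ with $c'+\epsilon^2<c$. The matrices
$$H_0=\begin{pmatrix}\epsilon^2&-\epsilon\\\epsilon&\epsilon^2\end{pmatrix},\qquad H_1=\begin{pmatrix}c'&-\epsilon\\-3\epsilon&\epsilon^2\end{pmatrix}$$
lie in $\mathcal U$. Indeed, the symmetric part of $H_1$ has determinant $(c'-4)\epsilon^2$ and trace below $c$.

Take a smooth cutoff $\chi(r)\in[0,1]$ that equals one near $r=1$, is supported in $|r-1|\le\eta$, and satisfies $|(r-1)\chi'|\le\eta$. It exists because $\int_0 dr/r$ diverges. Set
$$P=\epsilon^2r+(c'-\epsilon^2)(r-1)\chi,\qquad Q=\epsilon r-4\epsilon(r-1)\chi .$$
Then $H=(1-\chi)H_0+\chi H_1+O(\eta)$, which stays in a compact subset of $\mathcal U$ for small $\eta$. At $r=1$ we have $\alpha=-\epsilon$ and $\alpha'=-2\epsilon$, so
$$P+\alpha Q=0,\qquad (P+\alpha Q)'=c'+\epsilon^2>0,\qquad Q-\alpha P>0 .$$
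The unit circle is therefore an attracting periodic orbit. ∎

## 5. Discussion

An adjustment's rate on Hamiltonian games does not predict its rate on games with arbitrarily small $S$. Hamiltonian games are affine, so a Hessian-vector product there is the same as a difference of gradients. Nearby, the two can differ by enough to change the exponent. This gives a worst-case reason to prefer first-order methods, apart from their cost per step.

If the horizon is known, the loss can be reduced by weakening the adjustment. With $\lambda=1/\log T$, the proof of theorem 6 gives $O(\sqrt{\log T/T})$ for SGA. Two questions remain open: the exact exponent outside (5), and the rate when the Hessian has a fixed Lipschitz constant.

# APPENDIX

## A. Proofs

### Proof of lemma 2

We use the following theorem of Wells (1973). Suppose values $\psi(a)$ and vectors $G(a)$ on a closed subset of Euclidean space satisfy, for some $M>0$ and all $a,b$,
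$$\psi(b)-\psi(a)\le\tfrac12\langle G(a)+G(b),b-a\rangle+\tfrac M4\|a-b\|^2-\tfrac1{4M}\|G(a)-G(b)\|^2 .$$
Then $\psi$ extends to the whole space with an $M$-Lipschitz gradient that extends $G$.

Let two players control $y_1,y_2\in\mathbb R^d$, with losses $f$ and $-f$. In the coordinates $w=(y_1+y_2)/\sqrt2$ and $\bar w=(y_1-y_2)/\sqrt2$, their simultaneous gradient is $(\nabla_{\bar w}f,\nabla_wf)$. Let $K$ consist of the origin and the points $(w_t,0)$.

*Matching the gradients.* Prescribe the value $0$ and the gradient $(0,N(w))$ on $K$. The inner product in Wells's condition vanishes, so (b) provides an extension $\psi$ with $M<\ell$. Put
$$f_0=\langle(A_0+\ell I)w,\bar w\rangle+\psi .$$
Almost everywhere, its game Hessian is within $M$ of $\ell I+\operatorname{diag}(A_0,-A_0)$. It thus lies in a compact convex subset of $\mathcal U$.

*Matching the Hessians.* Extend the data smoothly a little past the endpoints. Near the curve, let $t(w)$ be the parameter of the nearest point, and put
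$$F(w)=\xi_{t(w)}+H_{t(w)}(w-w_{t(w)}).$$
Near zero, put $F(w)=(A_0+\ell I)w$. By (a), $DF(w_t)=H_t$. The function $f_1=\langle F(w),\bar w\rangle$ agrees with $f_0$ to first order on $K$. Its game Hessian is $\operatorname{diag}(H_t,H_t^\top)$ at $(w_t,0)$, and lies in $\mathcal U$ throughout $K$.

*Gluing.* Let $\varrho$ be a regularized distance to $K$ (Stein, 1970, Ch. VI). It is smooth off $K$ and comparable to the distance, with $\nabla\varrho=O(1)$ and $\nabla^2\varrho=O(1/\varrho)$. Take a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ below $1$ and to $1$ above $2$. Then $\chi=\chi_0(\epsilon\log(1/\varrho))$ equals one near $K$. Its support shrinks to $K$ as $\epsilon\to0$, and
$$\nabla\chi=O(\epsilon/\varrho),\qquad\nabla^2\chi=O(\epsilon/\varrho^2).$$
We have $f_1-f_0=O(\varrho^2)$ and $\nabla(f_1-f_0)=O(\varrho)$. So $f_2=f_0+\chi(f_1-f_0)$ satisfies, almost everywhere,
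$$\nabla^2f_2=(1-\chi)\nabla^2f_0+\chi\nabla^2f_1+O(\epsilon).$$
For small $\epsilon$, its game Hessian remains in a compact convex subset of $\mathcal U$.

*Smoothing.* The same holds for any mollification $\tilde f_2$. Take a smooth cutoff $\zeta$, equal to one near $K$ and compactly supported where $f_2$ is smooth. Put $f=\tilde f_2+\zeta(f_2-\tilde f_2)$. The second term tends to zero in $C^2$ with the mollification radius. So we may take $f$ smooth, equal to $f_1$ near $K$, and with game Hessian in $\mathcal U$ everywhere.

The origin is a fixed point, and it is unique because $S\succ0$. By (c) and definition 2, the dynamics follow $(w_t,0)$ for time $\int dt/\vartheta_t\ge(t_1-t_0)/2$. Replacing $f$ by $f(R\,\cdot)/R^2$, with $R=\|w_{t_0}\|$, normalizes the initial distance. ∎

### Proof of theorem 3

We construct a fixed model Hessian and a slowly expanding curve. We then rotate the model to fit the curve at each time.

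*Step 1: frequencies.* In (2), replace the maximum over $\omega$ by a maximum over probability measures. The objective is convex in $\tau$ and linear in the measure, so the minimax theorem lets us exchange the two operations. Divide an optimal measure by $\operatorname{Re}q$ and approximate it by finitely many atoms. This gives frequencies $\omega_j\in(0,B)$ and weights $\pi_j>0$ with the following property. Write $p_j=p(i\omega_j)$, $q_j=q(i\omega_j)$ and
$$J_1=\frac{\sum\pi_j\operatorname{Re}q_j}{\sum\pi_j|p_j|^2},\qquad J_2=\frac{\sum\pi_j|q_j|^2}{\sum\pi_j|p_j|^2}.$$
Then $\sigma=\sqrt{J_2}/J_1$ exceeds one and is as close to $s$ as we wish. Put $n=(\sigma-1)/(\sigma+1)$.

*Step 2: shapes.* Consider vectors $(\xi,v,k)$ with $\langle\xi,v\rangle>0$ and $0\ne k\perp v$. Put $u=\frac{\|v\|^2}{\langle\xi,v\rangle}\xi-v$, which is orthogonal to $v$. Define the *shape* of the triple by
$$(\epsilon,I_1,I_2)=\Big(\frac{\|k\|}{\|v\|},\ \frac{\langle u,k\rangle}{\|k\|^2},\ \frac{\|u\|^2}{\|k\|^2}\Big).$$
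The shape determines the Gram matrix of $(v,k,u)/\|v\|$. These vectors are independent if $I_2>I_1^2$.

*Step 3: the model.* Let $\hat A=0\oplus\operatorname{diag}(i\omega_j)$, with unit kernel vector $e$, and let $z_j=\sqrt{\pi_j}/(i\omega_j)$. For small $h,\mu\ge0$, set
$$\hat\xi=e+hz,\qquad\hat v=V(\hat\xi,\mu I+\hat A),\qquad\hat k=\hat A\hat v .$$
At $h=0$, definition 2 makes $\hat v$ parallel to $e$. Thus $\hat k/h$ and $\hat u/h$ are smooth in $(h,\mu)$. Their values at $(0,0)$ are $(p_j\sqrt{\pi_j})_j$ and $(q_j\sqrt{\pi_j})_j$. The first is nonzero, so we can use $\epsilon$ as a parameter in place of $h$. The model then has shape $(\epsilon,J(\epsilon,\mu))$, where $J$ is smooth and $J(0,0)=(J_1,J_2)$.

*Step 4: matching shapes.* Let $\Omega$ be a positive diagonal matrix and $w$ a nonzero complex vector. For parameters $\nu>0$, $\delta$ and $\alpha$, put
$$X=\Omega^2/\nu^2,\qquad Z=\delta X-\alpha,\qquad\tilde\mu=\mu/\nu^2,$$
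$$\xi=(i\Omega+\mu)w,\qquad v=(i\Omega+\nu^2Z)w,\qquad k=i\Omega v .$$
Write $\mathbb E$ for the average with weights $|w_j|^2/\|w\|^2$. When $\|w\|=1$, both $\|v\|^2$ and $\langle\xi,v\rangle$ equal $\nu^2\mathbb EX+O(\nu^4)$. Also,
$$\|k\|^2=\nu^4\mathbb EX^2+O(\nu^6),\qquad\langle\xi,k\rangle=\nu^4\,\mathbb E[X(Z-\tilde\mu)],$$
$$\|v\|^2\|\xi\|^2-\langle\xi,v\rangle^2=\nu^6\,\mathbb EX\ \mathbb E(Z-\tilde\mu)^2+O(\nu^8).$$
These quantities are polynomials in $\delta,\alpha,\nu,\tilde\mu$ and the first three moments of $X$. The shape therefore extends smoothly to $\nu=0$, where $\epsilon=0$.

Evaluate it at $\nu=\tilde\mu=0$, with the moments of the gamma law of shape $n$ and scale one. There $\mathbb EX=n$ and $\mathbb EX^2=n(n+1)$, so
$$I_1=\delta-\frac\alpha{n+1},\qquad I_2-I_1^2=\frac{\alpha^2}{n(n+1)^2}.$$
The values $\delta^*=\sigma J_1$ and $\alpha^*=2n\delta^*$ give $(I_1,I_2)=(J_1,J_2)$. The Jacobian in $(\delta,\alpha)$ is invertible there. By the implicit function theorem, the equation $(I_1,I_2)=J(\epsilon,\mu)$ has a smooth solution $(\delta,\alpha)$ whenever $\nu,\tilde\mu$ are small and the three moments are near their gamma values.

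Fix $\eta>0$. Shrink this neighborhood so that $\delta\asymp\delta^*$, $\alpha/(2\delta)\ge n-\eta$ and $I_2>I_1^2$.

*Step 5: the curve.* Fix a large $\Delta_0$, and take any $\Delta_1>\Delta_0$. Riemann sums provide distinct $\Omega_j\in(0,B/2)$ and weights $c_j>0$ such that
$$\sum_jc_j^2\Omega_j^{2l}e^{-2\Delta\Omega_j^2}\quad\text{approximates}\quad\int_0^\infty\omega^{2n+2l-1}e^{-2\Delta\omega^2}d\omega\asymp\Delta^{-n-l}.$$
The relative error can be made small uniformly for $l=0,1,2,3$ and $\Delta\in[\Delta_0,\Delta_1]$, because the tail beyond $B/2$ is negligible for large $\Delta_0$. Use at least as many nodes as the model has dimensions. Choose $\mu\in(0,\ell)$ with $\mu\Delta_1$ small.

Take $\nu=(2\Delta)^{-1/2}$ and weights proportional to $c_j^2e^{-2\Delta\Omega_j^2}$. Step 4 then defines $\delta(\Delta)$ and $\alpha(\Delta)$. Solve
$$\dot\Delta=\delta,\qquad\dot R/R=\alpha/(2\Delta),\qquad\Delta(0)=\Delta_0,\quad R(0)=1$$
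until $\Delta=\Delta_1$, and put
$$(w_t)_j=Rc_je^{-\Delta\Omega_j^2-i\Omega_jt}.$$
Then $\dot w=-v\ne0$. The curve is embedded, since the ratios of the $|w_j|$ determine $\Delta$.

At each time, the curve has the same shape as a model triple. Completing frames smoothly gives isometric embeddings $O_t$ that carry $(\hat v,\hat k,\hat u)/\|\hat v\|$ to $(v,k,u)/\|v\|$. Define
$$H_t=\mu I+O_t\hat AO_t^\top\in\mathcal U .$$
We check the hypotheses of lemma 2.

- We have $H_tv=\mu v+k=(i\Omega+\mu)v$, which gives (a).
- Taking $A_0=i\Omega$ gives $N(w)=(\mu-\ell)w$, and hence (b).
- The vector $O_t\hat\xi$ is a positive multiple of $\xi$. So $V(\xi,H_t)=\vartheta v$, where $\vartheta=\|\xi\|\|\hat v\|/(\|\hat\xi\|\|v\|)$ is close to one. This gives (c).

Finally, $R\ge(\Delta/\Delta_0)^{n-\eta}$, so
$$\|\xi_t\|\ge\|\Omega w_t\|\gtrsim\Delta^{(n-1)/2-\eta}=\Delta^{-1/(1+\sigma)-\eta}.$$
The initial distance is $\asymp1$, and the duration is $\asymp\Delta_1-\Delta_0$. Thus $E(T)\gtrsim T^{-1/(1+\sigma)-\eta}$. Let $\eta\to0$ and $\sigma\to s$. ∎

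### Proof of theorem 4

The symbol is the polynomial $p(i\omega)=P(i\omega,-i\omega)$. In the planar Hamiltonian game of frequency $\omega$, started at distance one,
$$g_T=\omega e^{-T\omega^2\operatorname{Re}q}.$$
If $\operatorname{Re}q\le0$ at some $\omega\in(0,B]$, the exponent is zero. If $q(0)=0$, then $\operatorname{Re}q=O(\omega^2)$, and $\omega=T^{-1/4}$ shows that the exponent is at most $1/4$. In the remaining case $V$ is dissipative. No polynomial equals $1/(1+i\tau\omega)$, so $s>1$ and theorem 3 applies.

For the matching rate, let $\kappa\le1$, let $\tau$ attain (2), and put
$$D_0=\langle\xi,S\xi\rangle+\langle A\xi,q(A)A\xi\rangle .$$
Dissipativity gives $\|A\xi\|^2=O(D_0)$, and $\|S\xi\|^2\le\kappa D_0$. Here and below, constants depend only on $V$ and $B$.

Apply a nonconstant monomial in $H,H^\top$ to $\xi$. Replacing $H,H^\top$ by $A,-A$ changes the result by $O(\|S\xi\|+\kappa\|A\xi\|)=O(\sqrt{\kappa D_0})$. Hence
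$$u=q(A)A\xi+O(\sqrt{\kappa D_0}),\qquad HV=p(A)A\xi+O(\sqrt{\kappa D_0}). \tag{6}$$
It follows that
$$D=\langle\xi,S\xi\rangle+\langle A\xi-S\xi,u\rangle=(1+O(\sqrt\kappa))D_0 .$$
By (2) and the spectral theorem, $\|(q(A)-\tau p(A))A\xi\|^2\le2\tau(s-1)D_0$. Since $\dot\xi=-HV$, condition (1) holds for small $\kappa$ with $C=0$ and $2\rho=s-1+O(\sqrt\kappa)$. Apply lemma 1. ∎

### Proof of theorem 5: the optimal adjustment

Let $M=I-(I+\tau^2A^\top A)^{-1}$. The last two terms of (3) are orthogonal to $\xi$, which gives D1 and D2. Since $MA$ is antisymmetric, the last term is also orthogonal to $A\xi$. This gives D3.

Write (3) as $p(A)\xi+\beta\xi$, where
$$p(z)=1-zq(z),\qquad q(z)=\lambda-\frac{\tau^2z}{1-\tau^2z^2},\qquad\beta=\frac{\langle\xi,M\xi\rangle}{g^2}.$$
This $q$ gives equality in (4). So the stated $\tau$ attains (2), with $s=\frac12(Y+1/Y)$. The linear part $p(A)\xi$ satisfies (6), and the estimates following (6) apply to it.

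We have $0\le\beta\le\tau^2\|A\xi\|^2/g^2$. The term $\beta\xi$ increases $D$ by $\beta\langle\xi,S\xi\rangle\ge0$. It changes $u+\tau\dot\xi$ by $-\beta(I+\tau H)\xi=O(D/g)$. Thus (1) holds with $2\rho=s-1+O(\sqrt\kappa)$ and $C=O(1)$. ∎

### Proof of theorem 6: slow trajectories

Recall that $\lambda=1$, $\kappa=c\le4$ and $B=m$.

**Lemma 8.** *Suppose $0<x\le1/\sqrt2$, $3xz\ge1$ and*
$$\Lambda:=(z-x)(z+m)-(1-c/4)(1+z^2)>0 .$$
*Then $E(T)\gtrsim T^{-(1-x/z)/2}$.*

We first deduce the theorem. Define
$$\gamma(z)=\frac{(1-c/4)(1+z^2)}{2z(z+m)},\qquad x(z)=z(1-2\gamma(z)).$$
Then $\Lambda>0$ exactly when $x<x(z)$. Letting $x\uparrow x(z)$ gives $\Gamma_V\le\gamma(z)$, provided $0<x(z)\le1/\sqrt2$ and $3zx(z)>1$.

The function $\gamma$ is nonincreasing on $(0,z^*]$, where $z^*=(1+s)/m$. Moreover,
$$\gamma(z^*)=\gamma^*,\qquad x(z^*)=a/m,\qquad z^*x(z^*)=a/(s-1)\ge1 .$$
Under (5), the choice $z=z^*$ is allowed, and so $\Gamma_V=\gamma^*$. Otherwise, continuity gives $z\in[1/\sqrt2,z^*]$ with $x(z)=1/\sqrt2$. Then
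$$\Gamma_V\le\gamma(1/\sqrt2)=\frac{3(1-c/4)}{2+2\sqrt2\,m}\le3\gamma^* .$$

*Proof of lemma 8.* We build the curve in $L^2((0,\infty);\mathbb C)$ and project it to finite dimensions at the end.

*Step 1: parameters.* Set
$$U_1=\frac{cz/2+m-x}{s^2},\qquad U_2=\frac{c/2-1-mx}{s^2},\qquad\delta=zU_1,\qquad b=\delta+U_2 .$$
Direct computation gives
$$s^2b=\tfrac c4(1+z^2)+\Lambda,\qquad s^2\delta=\tfrac c4z^2+\Lambda+1-\tfrac c4+mx .$$
So $b,\delta>0$. Also,
$$(x+U_1+mU_2)^2+(1+U_2-mU_1)^2=\frac{c^2(1+z^2)}{4s^2}<cb. \tag{7}$$
Choose $\eta>0$ and $m'\in(0,m)$ so that the left side stays below $cb$ when $(U_1,m)$ is replaced by $(\tilde U_1,m')$, where $\tilde U_1=U_1+\eta/x$.

*Step 2: the curve.* Put $\theta=x/z\in(0,1)$, $h=2x^2\le1$ and $\beta=(\theta+x^2)/2$. The assumption $3xz\ge1$ says that $\beta\le h$. Define
$$w_t(\omega)=t^\beta\omega^{(h-1)/2}e^{-\delta t\omega^2-i\omega t},\qquad r_t=\|w_t\|=\text{const}\cdot t^{\theta/2}.$$
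Under the density $|w_t|^2/r_t^2$, the variable $X=2\delta t\omega^2$ has a gamma law with mean and variance $x^2$. Write
$$[y_1,y_2]=\frac{xy_1+(X-x^2)y_2}{2\delta t}\,w_t,\qquad\varrho=\frac{xr_t}{2\delta t}.$$
The map $(y_1,y_2)\mapsto[y_1,y_2]/\varrho$ is an isometry, and its range is orthogonal to $i\omega w_t$.

Let $A_0$ be multiplication by $i\omega\mathbf 1_{\omega\le m/2}$, and put
$$G_t=[\eta/x,\,b],\qquad\xi_t=A_0w_t+G_t .$$
The truncation in $A_0$ causes errors exponentially small in $t$. In particular, $\|\xi_t\|\asymp t^{(\theta-1)/2}$ for large $t$. We verify the hypotheses of lemma 2 on $[t_0,t_1]$, where $t_0$ is large and independent of $t_1$.

*Step 3: hypothesis (b).* For $t<t'$, put $\sigma=t'-t$. We have $\langle w_t,w_{t'}\rangle=(tt')^\beta\Phi(\delta(t+t'),\sigma)$, where
$$\Phi(y,\sigma)=\int_0^\infty\omega^{h-1}e^{-y\omega^2}\cos(\sigma\omega)\,d\omega=y^{-h/2}\,\Phi(1,\sigma/\sqrt y).$$
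Since $h\le1$, the function $\omega^{h-1}e^{-y\omega^2}$ is a positive mixture of centered Gaussians. Hence $\Phi$ is positive and decreasing in $\sigma\ge0$. The scaling identity then gives $-\partial_y\Phi\le x^2\Phi/y$. Rotating the contour by $\pi/8$ gives $\Phi\lesssim\sigma^{-h}$, uniformly in $y$.

Let $\Delta$ denote the difference between times $t'$ and $t$. Write
$$G_t=bM_t+\frac{\eta}{2\delta t}w_t,\qquad M_t=\Big(\omega^2-\frac{x^2}{2\delta t}\Big)w_t .$$
As $M_t\perp w_t$, the bound on $\partial_y\Phi$ yields
$$\langle\Delta M,\Delta w\rangle\ge\frac{x^2}\delta\Big(\frac1{2t}+\frac1{2t'}-\frac2{t+t'}\Big)\langle w_t,w_{t'}\rangle\ge0 .$$
Thus $\langle\Delta G,\Delta w\rangle\gtrsim Q$, where $Q=\langle w_{t'}/t'-w_t/t,\Delta w\rangle$. We claim that, for large $t$,
$$Q\gtrsim t\|\Delta G\|^2+\|\Delta w\|^2/t'. \tag{8}$$

Suppose first that $\sigma\le t^{3/4}$, and put $\phi=\min(1,\sigma^2/t)$. The cosine between $w_t$ and $w_{t'}$ is at most $\Phi(y,\sigma)/\Phi(y,0)$, with $y=\delta(t+t')$. Hence $\|\Delta w\|^2\gtrsim r_t^2\phi$. The bounds $\|G_t\|\lesssim r_t/t$ and $\|\dot G_t\|\lesssim r_tt^{-3/2}$ give $\|\Delta G\|^2\lesssim r_t^2\phi/t^2$. Finally,
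$$Q=\tfrac12\big(\tfrac1t+\tfrac1{t'}\big)\|\Delta w\|^2-\tfrac12\big(\tfrac1t-\tfrac1{t'}\big)(r_{t'}^2-r_t^2).$$
The last term is $O(r_t^2\sigma^2/t^3)=O(r_t^2\phi\,t^{-3/2})$, so (8) follows.

Suppose next that $\sigma\ge t^{3/4}$. Since $\beta\le h$, the function $(t+\sigma)^\beta\sigma^{-h}$ decreases in $\sigma$. Therefore $\langle w_t,w_{t'}\rangle\lesssim t^{-h/4}r_t^2$. This gives $Q\gtrsim r_t^2/t+r_{t'}^2/t'$, and again (8).

For large $t_0$, (8) implies $\|\Delta G\|^2\le\ell\langle\Delta G,\Delta w\rangle$. Consequently,
$$\|\Delta G-\ell\Delta w\|^2\le\ell^2\|\Delta w\|^2-\ell\langle\Delta G,\Delta w\rangle\le(\ell^2-c_0/t_1)\|\Delta w\|^2$$
for some $c_0>0$. The same argument applies to the pair $(0,w_t)$, because $\langle G_t,w_t\rangle=\eta r_t^2/(2\delta t)$. This proves (b).

*Step 4: hypotheses (a) and (c).* We have
$$\dot w=-i\omega w+[U_1,-\delta],\qquad\omega^2w=[x,1],\qquad\dot G=-i\omega G+O(r_t/t^2).$$
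Put $\vartheta=-\|\xi\|^2/\langle\xi,\dot w\rangle=1+O(1/t)$, and set
$$v=-\vartheta\dot w,\qquad y=-\vartheta\dot\xi,\qquad u=\xi-v .$$
Then $u\perp\xi$. As $t\to\infty$,
$$u=[\tilde U_1,U_2]+o(\varrho),\qquad y=-[x,1]+o(\varrho),$$
$$\langle y,v\rangle=\vartheta^2\langle\dot G,\dot w\rangle=(b+\eta+o(1))\varrho^2 .$$
Let $k_0=m'[-U_2,\tilde U_1]$, and let $k$ be its projection onto $\{\xi,u\}^\perp$. Then $k=k_0+o(\varrho)$. Define
$$A=\frac{u\xi^\top-\xi u^\top}{\|\xi\|^2}+\frac{ku^\top-uk^\top}{\|u\|^2}.$$
We have $A\xi=u$, so $\xi+A^\top\xi=v$, which is (c). Also,
$$\|A\|^2=\frac{\|u\|^2}{\|\xi\|^2}+\frac{\|k\|^2}{\|u\|^2}\to m'^2<m^2 .$$
Since $Av=u-k+o(\varrho)$, the vector $\zeta=y-Av$ satisfies
$$\zeta=-[\,x+\tilde U_1+m'U_2,\ 1+U_2-m'\tilde U_1\,]+o(\varrho).$$
By (7), $\|\zeta\|^2<c\langle y,v\rangle=c\langle\zeta,v\rangle$ for large $t$. So for small $\mu>0$, the operator
$$S=\frac{\zeta\zeta^\top}{\langle\zeta,v\rangle}+\mu\Big(I-\frac{vv^\top}{\|v\|^2}\Big)$$
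satisfies $0\prec S\prec cI$ on $[t_0,t_1]$. Moreover $(S+A)v=y$, which gives (a).

*Step 5: finite dimensions.* Take finite-rank orthogonal projections $\Pi$ tending strongly to the identity. Replace $w,G,k_0,A_0$ by $\Pi w,\Pi G,\Pi k_0,\Pi A_0\Pi$, and define the other quantities by the same formulas. The curves converge in $C^1([t_0,t_1])$. On this interval, $\|\Delta w\|$ is at least a positive multiple of $|t'-t|$. So embeddedness and the strict Lipschitz bound persist, as do the strict inequalities of step 4.

Lemma 2 now gives $E((t_1-t_0)/2)\gtrsim t_1^{-(1-\theta)/2}$. ∎
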